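\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\per}{\operatorname{per}}

\title{\bf Neural ODE Control of the Continuity Equation\\ at Polynomial Cost: Tracking and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which curves of probability measures on $\R^d$, $d\ge3$, a neural ordinary differential equation (ODE) can follow within Wasserstein distance $\epsilon$ when its number of switches, its weights and its width are polynomial in $d$ and $1/\epsilon$. We answer this for H\"older curves with polynomial moment bounds that start from a compactly supported, precisely samplable density of bounded variation. A single logistic or ReLU neuron, with no auxiliary states, can follow such a curve if and only if each measure on it can be sampled by a polynomial-size circuit. No condition on the velocity field is needed. For the logistic activation, more neurons and auxiliary states do not enlarge this class. For ReLU they give exactly the curves that can be sampled in nonuniform polynomial space. As a consequence, ReLU neural ODEs with auxiliary states follow the Benamou--Brenier geodesic between any two such densities at polynomial cost. For some pairs, logistic neural ODEs cannot do so unless the polynomial hierarchy collapses.
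\end{abstract}

\section{Introduction}

A neural ODE \cite{chen} generates a probability distribution by transporting a simple one along a flow. Its expressive power is therefore a controllability property of the continuity equation, with the weights as inputs. This point of view has produced universal approximation results for maps \cite{tabuada} and for terminal distributions \cite{ruiz,agr}. Elamvazhuthi, Gharesifard, Bertozzi and Osher \cite{egbo} showed that whole trajectories can be approximated. They proved that a neural ODE whose width equals the dimension can follow any compactly supported solution driven by a bounded Lipschitz field. They left open the non-Lipschitz fields of the Benamou--Brenier problem, which is used to regularize such models \cite{finlay}.

These models are used in high dimension, where the size of the control matters. General constructions use on the order of $\epsilon^{-d}$ switches or more, even for the endpoint alone \cite{ahz,gr}. Better rates require a velocity field that is itself close to a shallow network. The rate $\epsilon^{-2}$ in \cite{gr} assumes more than $d/2+2$ Sobolev derivatives. The quantitative form of \cite{egbo} given in \cite{elam} assumes a shallow field, and carries a factor exponential in its Lipschitz constant. Such assumptions are restrictive: Dogariu and Bruna \cite{db} prove superpolynomial lower bounds for shallow approximation of the denoising drift of distributions that are easy to generate. They also note that it is unclear which distributions admit neural transports with few parameters.

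\emph{Statement of Contributions:} Under regularity assumptions on the curve and its initial density (Assumptions \ref{as:init} and \ref{as:curve}), we give necessary and sufficient conditions for trajectory approximation at polynomial cost, for the logistic and ReLU activations. The conditions involve only the difficulty of sampling the individual measures on the curve. A single neuron of either kind corresponds to polynomial time, and so does a logistic network with auxiliary states. A ReLU network with auxiliary states corresponds to polynomial space. Thus two activations that play the same role in \cite{egbo} differ at polynomial cost, unless the polynomial hierarchy collapses. We show that Benamou--Brenier geodesics separate them. These are results on expressive power. Our controls use weights with polynomially many digits, and we make no claim about training or robustness to noise.

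Several ideas come from the theory of analog computation. Storing a computation in the digits of a real number goes back to \cite{moore,ss}, and extracting many random variables from one coordinate appears in \cite{bt}. For recent simulations of circuits and machines by networks, see \cite{kratsios,bcw}. Here the computation must be performed by an invertible flow, in the coordinates of the particle itself, without visibly moving the measure. Kawamura \cite{kawamura} proved that Lipschitz ODEs with polynomial-time computable fields can be $\mathsf{PSPACE}$-complete. We borrow his idea of layered integrators that undo their own work, and realize it with one hidden ReLU layer. The tractability of analytic ODEs by Taylor's method is well known \cite{bgp}. Hardness results for optimal transport include computing the cost to high precision \cite{taskesen} and estimating the map from data \cite{divol}. Ours concerns the existence of a small generative model for a point on the geodesic, at inverse polynomial accuracy.

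\section{Problem Formulation and Motivation}

Throughout, $\sigma$ is the logistic function $\sigma(s)=1/(1+e^{-s})$ or the ReLU function $\sigma(s)=s_+$, and $\Sigma$ applies $\sigma$ to each coordinate. We consider
\begin{equation}\label{eq:node}
\dot x(t)=A(t)\,\Sigma\big(W(t)x(t)+\theta(t)\big),\qquad x(0)=(X_0,0)\in\R^d\times\R^{D-d},\qquad t\in[0,1].
\end{equation}
Here $X_0$ has law $\mu_0$, and $A,W\in\R^{D\times D}$ and $\theta\in\R^D$ are piecewise constant. The law of $x(t)$ solves the continuity equation of this field. Let $\nu_t$ be the law of the first $d$ coordinates. The other $D-d$ coordinates are called \emph{auxiliary states}, and $D=d$ is the model of \cite{egbo}.

A control is \emph{single-neuron} if $A(t)$ has at most one nonzero column for each $t$. Its \emph{cost} is the largest of $D$, the number of constant pieces, and the absolute values of the entries of $A,W,\theta$.

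To discuss growth in the dimension, we consider a family $\mathcal C$ of curves $(\mu_t)_{t\in[0,1]}$, each in its own dimension $d\ge3$. The symbol $\poly(\cdot)$ denotes a polynomial bound that depends at most on the family. We call $\mathcal C$ \emph{efficiently trackable} if, for every curve in it and every $\epsilon\in(0,1)$, some control of cost $\poly(d,1/\epsilon)$ achieves
\[
\sup_{t\in[0,1]}W_2(\nu_t,\mu_t)\le\epsilon ,
\]
where $W_2$ is the quadratic Wasserstein distance. Auxiliary states are allowed unless we say otherwise.

\begin{problem}
Which families of curves are efficiently trackable? How does the answer depend on the activation and on the number of neurons? Are the geodesics of optimal transport among them?
\end{problem}

\section{Notation and Preliminaries}

We refer to \cite{villani} for optimal transport and to \cite{ab} for complexity theory. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|X\|=(\E|X|^2)^{1/2}$.

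A \emph{sampler} is a Boolean circuit whose inputs are independent fair bits and whose output is a point of $\R^d$ in binary notation. It has \emph{accuracy} $\epsilon$ for $\mu$ if the law of its output is within $\epsilon$ of $\mu$ in $W_2$. A \emph{quantified} circuit or sampler may also contain gates that evaluate a quantified Boolean formula, whose free variables are the inputs of the gate. Such a gate contributes the length of its formula to the size.

A family is \emph{time-samplable} if every $\mu_t$ has, for every $\epsilon\in(0,1)$, a sampler of accuracy $\epsilon$ and size $\poly(d,1/\epsilon)$. It is \emph{space-samplable} if this holds with quantified samplers. The samplers for different times need not be related.

In the following assumptions, $\Lambda\le\poly(d)$ is a positive integer.

\begin{assumption}\label{as:init}
The initial measures have the following properties.
\begin{enumerate}
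\item \textbf{(Bounded variation)} $\mu_0$ is supported in $[-\Lambda,\Lambda]^d$ and has a density $\rho_0$ with
\begin{equation}\label{eq:bv}
\|\rho_0(\cdot+v)-\rho_0\|_{L^1}\le 2^\Lambda|v|\qquad\text{for all }v\in\R^d .
\end{equation}
\item \textbf{(Precise samplability)} For each $\eta\in(0,1)$, $\mu_0$ has a sampler of accuracy $\eta$ and size $\poly(d,\log(1/\eta))$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:curve}
For all $s,t\in[0,1]$, we have $W_2(\mu_s,\mu_t)\le\Lambda|t-s|^{1/2}$ and $\int|x|^4\,d\mu_t\le\Lambda$.
\end{assumption}

The uniform measure on $[-1,1]^d$ and the standard Gaussian conditioned on $[-\Lambda,\Lambda]^d$ satisfy Assumption \ref{as:init}. For $t>0$, the measures $\mu_t$ may be singular.

We use four known facts.
\begin{enumerate}[(F1)]
\item Quantified Boolean formulas can be evaluated in polynomial space. Conversely, a Boolean function of at most $s$ bits, computed by a fixed machine in space $s$ with $s$ bits of advice, is expressed by such a formula of length $\poly(s)$ \cite{sm}.

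\item For each $n$ one can construct a list of $n^{O(\log n)}$ edge weightings, with weights of $O(\log^2n)$ bits, with the following property. Every bipartite graph on $n$ vertices that has a perfect matching has a unique lightest one for some weighting in the list \cite[Lemma 3.7]{fgt}. For weights of this length, the determinant algorithm of \cite{mvv} finds the lightest perfect matching whenever it is unique. Both computations have uniform circuits of polylogarithmic depth \cite[Section 3.2]{fgt}, so they run in space $\poly(\log n)$.

\item The probability that a given circuit, fed with fair bits, outputs a given string can be estimated within a factor $3/2$ in randomized polynomial time with an $\mathsf{NP}$ oracle, with exponentially small failure probability \cite{stock}.

\item If the permanent of $0$--$1$ matrices has polynomial-size randomized circuits with $\mathsf{NP}$ oracle gates, then the polynomial hierarchy collapses to its third level. This combines the theorems of Valiant and Toda with the relativized theorems of Adleman and Karp--Lipton \cite{ab}.
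\end{enumerate}

\section{Analysis}

We first state the results.

\begin{theorem}\label{thm:main}
\textbf{(Main Result)} Let $\mathcal C$ satisfy Assumptions \ref{as:init} and \ref{as:curve}.
\begin{enumerate}
\item For either activation, $\mathcal C$ is efficiently trackable by single-neuron controls without auxiliary states if and only if it is time-samplable.
\item For the logistic activation, with auxiliary states allowed, $\mathcal C$ is efficiently trackable if and only if it is time-samplable.
\item For the ReLU activation, with auxiliary states allowed, $\mathcal C$ is efficiently trackable if and only if it is space-samplable.
\end{enumerate}
\end{theorem}

Call a family of pairs $(\mu_0,\mu_1)$ \emph{admissible} if both measures satisfy Assumption \ref{as:init}. The Benamou--Brenier geodesic of a pair is $\mu_t=((1-t)\mathrm{id}+t\nabla\phi)_\#\mu_0$, where $\nabla\phi$ is the optimal map. After enlarging $\Lambda$, these curves satisfy Assumption \ref{as:curve}.

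\begin{theorem}\label{thm:geo}
\textbf{(Optimal Transport)}
\begin{enumerate}
\item The geodesics of every admissible family are efficiently trackable with the ReLU activation and auxiliary states.
\item There is an admissible family with the following property. Unless the polynomial hierarchy collapses to its third level, its geodesics are not efficiently trackable by logistic controls, nor by single-neuron ReLU controls, even with auxiliary states.
\end{enumerate}
\end{theorem}

Some complexity hypothesis is needed in the second part. If $\mathsf{PSPACE}\subset\mathsf{P/poly}$, the two notions of samplability coincide. Other paths between the same endpoints are always tractable, such as those used in flow matching \cite{lipman}.

\begin{corollary}\label{cor}
\textbf{(Interpolations and Diffusions)} Let the laws of $X_0$ satisfy Assumption \ref{as:init}. In both cases below, the laws of $X_t$ are efficiently trackable by one neuron of either kind, without auxiliary states.
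\begin{enumerate}
\item $X_t=(1-t)X_0+tX_1$, where $X_1$ is independent of $X_0$, $\E|X_1|^4\le\poly(d)$, and the law of $X_1$ has samplers of accuracy $\epsilon$ and size $\poly(d,1/\epsilon)$.
\item $dX_t=b(t,X_t)\,dt+dB_t$, where $B$ is a standard Brownian motion, $|b|\le\Lambda$, $b$ is $\Lambda$-Lipschitz in $(t,x)$, and circuits of size $\poly(d,1/\eta)$ compute $b$ within $\eta$ for $|x|_\infty\le1/\eta$.
\end{enumerate}
\end{corollary}

The construction does not approximate a velocity field of the curve. We cover space by a fine grid. The cell containing a particle is all that matters in $W_2$, so its position inside the cell is free to serve as a source of random bits and as memory. Each particle uses them to compute its own itinerary, and then follows it.

We begin with two elementary motions, in coordinates $y$ in which the grid has unit mesh. Write $y_j=k_j+u_j$ with $k_j\in\Z$ and $u_j\in[-\frac12,\frac12)$. A \emph{pulse} is the flow of $\dot y=a\,\sigma(wy_i+\theta)e_j$ for unit time. A \emph{word of size $n$} is a sequence of at most $n$ pulses with $|a|,|w|,|\theta|\le n$. By rescaling time, it can be run on an interval of length $1/K$ as a single-neuron control with weights at most $n^2K$.

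\begin{lemma}\label{lem:shear}
\textbf{(Shear)} Let $B\ge1$ and let $f:\R\to\R$ be piecewise affine, possibly discontinuous, with $|f|\le F\le B$ and slopes bounded by $B$. Suppose that it has at most $B$ breakpoints, which lie in $[-B,B]$ at mutual distances at least $1/B$. Let $0<\gamma<1/(2B)$, $0<\eta<1/2$ and $i\ne j$. There is a word of size $\poly(B,1/\gamma,\log(1/\eta))$ that changes only $y_j$ and has the following properties when $|y_i|\le B$.
\begin{enumerate}
\item The increment of $y_j$ never exceeds $3F+3$ in absolute value.
\item If $y_i$ is at distance at least $\gamma$ from the breakpoints, the increment stays within $1$ of the segment from $0$ to $f(y_i)$. Its final value is within $\eta$ of $f(y_i)$, and equals $f(y_i)$ for ReLU.
\end{enumerate}
\end{lemma}

\begin{proof}
Away from its breakpoints $b_l$,
\[
f(s)=c+\sum_l\big(\alpha_l\mathbf 1_{s>b_l}+\beta_l(s-b_l)_+\big),\qquad|\alpha_l|\le2F,\quad|\beta_l|\le2B .
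\]
The constant is a neuron with $w=0$. Replace the steps and ramps by the networks of Lemma \ref{lem:app}, with accuracy $\gamma\eta/(4B^2)$, and call the result $\tilde f$. On $[-B,B]$, we have $|\tilde f-f|\le\eta$ outside the $\gamma$-neighborhoods of the breakpoints, and $\tilde f=f$ there for ReLU. These neighborhoods are disjoint, so $|\tilde f|\le F+2F+2B\gamma+\eta\le 3F+2$ on all of $[-B,B]$.

We now switch periodically between neurons, as in \cite{egbo}. Cycle $n$ times through the neurons of $\tilde f$, applying each as a pulse in the direction $e_j$ with its amplitude divided by $n$. Since $y_i$ does not move, the final increment is exactly $\tilde f(y_i)$. For a polynomial choice of $n$, the motion during one cycle is at most $1/2$. Both claims follow.
\end{proof}

Shears preserve volume. To clear memory we also need a contraction.

\begin{lemma}\label{lem:reset}
\textbf{(Reset)} Let $B$ be a positive integer, $0<\gamma<1/4$ and $0<\eta<1$. There is a word of size $\poly(B,1/\gamma,\log(1/\eta))$, involving only $y_j$, with the following properties when $|y_j|\le B$. The coordinate $y_j$ stays within $2$ of its initial value. If initially $|u_j|\le\frac12-\gamma$, it ends within $\eta$ of $k_j$.
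\end{lemma}

\begin{proof}
Drop the index $j$, and put $\tau=\gamma^2/(100(B+1))$. Let $\psi$ be the pulse of $\dot y=-\tau\sigma(2+y/(B+1))$. On $[1,3]$, both activations satisfy $0<\sigma\le3$ and $\sigma'\ge1/25$. Hence, for $|y|\le B+\frac12$,
\[
0<y-\psi(y)\le3\tau,\qquad0<\psi'(y)\le q:=e^{-\tau/(25(B+1))}.
\]
In particular $k-\psi(k)$ is increasing. For integers $|k|\le B$, we can therefore write $k-\psi(k)=\sum_{l=-B}^ka_l$ with $a_l>0$ and $\sum_l a_l\le3\tau$.

Put $b_l=l-\frac12$. The $l$th \emph{push} is to fix the points $y\le b_l-\gamma/2$ and translate the points $y\ge b_l+\gamma/2$ by $a_l$. For the logistic function, the pulse of $\dot y=a_l\sigma(\lambda(y-b_l))$ does this with error at most $e^{-\lambda\gamma/4}$. For ReLU, two pulses do it exactly. The first dilates the half-line to the right of $b_l$ by the factor $1+2a_l/\gamma$. The second contracts the half-line to the right of $b_l+\gamma/2+a_l$ by the same factor. They move points with $|y|\le B+1$ by at most $12\tau(B+1)/\gamma<\gamma/4$.

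A \emph{round} consists of $\psi$ followed by all the pushes. During a round, a point of $I_k=\{|y-k|\le\frac12-\gamma\}$, $|k|\le B$, stays within $\gamma/2$ of its starting position. It thus stays at distance at least $\gamma/2$ from every $b_l$. It ends at $\psi(y)+k-\psi(k)$ up to an error $e\le(2B+1)e^{-\lambda\gamma/4}$, so its new distance to $k$ is at most $q|y-k|+e$.

Choose $\lambda$ so that $e\le(1-q)\eta/4$. Then each round maps $I_k$ into itself, and polynomially many rounds bring $I_k$ within $\eta$ of $k$. Finally, scalar flows preserve order and the integers remain in their cells. Every point of $[-B,B]$ is therefore trapped within distance $2$ of its initial value.
\end{proof}

The next lemma is the source of the difference between the activations. A fixed ReLU field can pass through exponentially many linear regions in unit time, and we use this to search a game tree.

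\begin{lemma}\label{lem:qbf}
Let $\Psi(z)$ be a quantified Boolean formula of length $L$ with free variables $z$. There is a ReLU control with two pieces and cost $\poly(L)$ such that, for each Boolean $z$, the solution starting at $(z,0)$ has one coordinate exactly equal to $\Psi(z)$ at time $1$.
\end{lemma}

\begin{proof}
By adding variables, we may take $\Psi$ in prenex form with a matrix in conjunctive normal form. With a dummy variable $b'$, we have $\exists b=\neg\exists b'\neg\exists b$ and $\forall b=\neg\exists b\neg\exists b'$. Suppressing $z$, we may thus assume that $\Psi=\Psi_0$, where $\Psi_n(b_1,\dots,b_n)$ is a conjunction of clauses and
\begin{equation}\label{eq:nor}
\Psi_{k-1}(b_1,\dots,b_{k-1})=1\iff\sum_{b\in\{0,1\}}\Psi_k(b_1,\dots,b_{k-1},b)=0 .
\end{equation}
We first build an autonomous system on the time interval $[0,2]$ with exponentially large weights. The inputs $z$ are constant, and all other variables start at $0$.

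\emph{Clocks.} A \emph{profile} is a nonnegative, $C^1$, piecewise quadratic function with compact support in $(1,2)$. Its derivative is a finite sum of ReLU neurons. Fix a profile $\Phi$ consisting of four disjoint translates of a symmetric unimodal bump of height $3$, affine wherever its value lies in $[1,2]$. The set $\{1<\Phi<2\}$ consists of eight intervals of a common length $\ell$. Let $J_1<J_2<J_3<J_4$ be those on which $\Phi$ increases. Define
\[
\dot c_0=1,\qquad\dot c_{k+1}=\ell^{-k}\Phi'(c_k),\qquad0\le k<n .
\]
We claim that $\{t:1<c_k(t)<2\}$ is a finite union of disjoint intervals of length $\ell^k$, on each of which $c_k$ runs affinely from $1$ to $2$ or from $2$ to $1$. Call the ascending intervals \emph{$k$-slots}.

The claim is clear for $k=0$. Suppose it holds for $k$. For a profile $\varphi$, let $[\varphi]_k$ be a state variable with derivative $\ell^{-k}\varphi'(c_k)$. Integration gives
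\begin{equation}\label{eq:wave}
[\varphi]_k=\begin{cases}\varphi(c_k)&\text{on the $k$-slots},\\-\varphi(c_k)&\text{on the descending intervals},\\0&\text{elsewhere}.\end{cases}
\end{equation}
Since $c_{k+1}=[\Phi]_k$, the claim follows for $k+1$. Moreover, the $(k+1)$-slots are exactly the parts of the $k$-slots where $c_k$ lies in $J_1,\dots,J_4$. Label these four \emph{children} of a slot by the bits $b_{k+1}=0,1,0,1$ and the signs $+,+,-,-$. Each $k$-slot then carries an assignment of $b_1,\dots,b_k$.

\emph{Signals.} Fix the following profiles, all with values in $[0,1]$. For each label $\omega\in\{0,1,+,-\}$, the profile $\beta^\omega$ equals $1$ on the two intervals $J_i$ labeled $\omega$, and $0$ on the other two. The profiles $g_1,g_2,g_3$ have a common integral $1/\kappa>0$ and disjoint supports, in this order, and $g_2$ is supported between $J_2$ and $J_3$.

To the literals $b_k,\neg b_k,z_i,\neg z_i$ attach the signals $1-[\beta^0]_{k-1}$, $1-[\beta^1]_{k-1}$, $z_i$, $1-z_i$. For a clause $C$, let $T_C$ be the sum of the signals of its literals. By \eqref{eq:wave}, $T_C\ge0$ at all times. On an $n$-slot, $T_C$ is the number of true literals of $C$.

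\emph{Accumulators.} For $1\le k\le n$, let
\begin{align*}
\dot q_n&=\kappa\ell^{-n}\sum_C\Big\{\big([g_1]_n-T_C\big)_+-\big([g_3]_n-T_C\big)_+\Big\},\\
\dot q_{k-1}&=\kappa\ell^{-k}\Big\{\big([g_2]_k-q_k-1+[\beta^+]_{k-1}\big)_+-\big([g_2]_k-q_k-1+[\beta^-]_{k-1}\big)_+\Big\},\\
\dot o&=\kappa\big([g_2]_0-q_0\big)_+ .
\end{align*}
We show by downward induction that $q_k$ is nonnegative and vanishes outside the $k$-slots, and that on the part of a $k$-slot where $[g_2]_k>0$ it is a constant integer, equal to zero exactly when $\Psi_k=1$.

Outside the $n$-slots, $\dot q_n=0$ by \eqref{eq:wave}. Inside one, satisfied clauses contribute nothing. Each violated clause adds $1$ on the support of $g_1$ and removes $1$ on the support of $g_3$. This proves the assertion for $n$.

Suppose it holds for $k$. Then $\dot q_{k-1}=0$ unless $[g_2]_k>0$. On a $k$-slot with $\Psi_k=0$, both terms vanish, since $q_k\ge1$ where $[g_2]_k>0$. On a $k$-slot with $\Psi_k=1$, only the term matching the sign of the slot survives, and it changes $q_{k-1}$ monotonically by $\pm1$. Thus the first two children of a $(k-1)$-slot raise $q_{k-1}$ to the sum in \eqref{eq:nor}, and the last two return it to zero. This completes the induction. In particular, $o(2)=\Psi(z)$.

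\emph{Size of the weights.} List the variables other than $z$ as $v_1,\dots,v_I$, in the order: clocks, signals, $q_n,\dots,q_0$, $o$. Then $\dot v_i$ is a sum of $\poly(L)$ neurons that involve only $z$ and $v_1,\dots,v_{i-1}$. All weights are bounded by some $M=2^{\poly(L)}$. Put $x_i=M^{-2i}v_i$. By homogeneity, a neuron $a(\sum_{j<i}w_jv_j+w\cdot z+\theta)_+$ of $\dot v_i$ contributes
\[
\frac aM\Big(\sum_{j<i}M^{1-2(i-j)}w_jx_j+M^{1-2i}(w\cdot z+\theta)\Big)_+
\]
to $\dot x_i$. All weights are now at most $1$. Run this system on $[0,\frac12]$ at four times its speed. On $[\frac12,1]$ use $\dot x_I=4I(\log M)(x_I)_+$, which multiplies $x_I$ by $M^{2I}$. Finally, add idle coordinates until the dimension is at least the number of neurons.
\end{proof}

We can now make the particles follow any itinerary computed by a circuit.

\begin{proposition}\label{prop:run}
Let $d\ge3$, and let $\mu_0$ be supported in $[-1,1]^d$ and satisfy \eqref{eq:bv}. Let $h\le1/2$ be a power of two, let $\delta\in(0,1)$, and put $\mathcal Z=\Z^d\cap[-2/h,2/h]^d$. Suppose a circuit of size $S$ maps $(z_0,r)\in\mathcal Z\times\{0,1\}^m$ to $(z_1,\dots,z_K)\in\mathcal Z^K$.

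Then there are a single-neuron control without auxiliary states, of cost $\poly(d,\Lambda,S,K,1/h,1/\delta)$, and functions $z_0,r$ of $X_0$, with the following properties.
\begin{enumerate}
\item We have $|hz_0-X_0|_\infty\le2h$. The law of $(z_0,r)$ is within $\delta$, in total variation, of the product of the law of $z_0$ and the uniform law.
\item For $1\le n\le K$ and $t\in[\frac{n-1}K,\frac nK]$,
\begin{equation}\label{eq:follow}
\|x(t)-hz_{n-1}\|\le h\|z_n-z_{n-1}\|+5h\sqrt d .
\end{equation}
\end{enumerate}
For ReLU, the same holds for quantified circuits if general controls with auxiliary states are allowed. In that case $x(t)$ in \eqref{eq:follow} denotes the first $d$ coordinates.
\end{proposition}

\begin{proof}
Put $y=(x-\xi)/h=k+u$, with a shift $\xi\in[0,h)^d$ to be chosen. Pulses in $y$ are pulses in $x$, with polynomial changes in the weights.

\emph{Random bits.} Let $z_0$ be the initial value of $k$. Then $|hz_0-X_0|_\infty\le3h/2$ and $z_0\in\mathcal Z$. Put $n_0=\Lambda+\lceil\log_2(1/\delta)\rceil$, and let $r$ consist of the binary digits $n_0+1,\dots,n_0+m$ of the initial value of $u_1+\frac12$.

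Cut every cell into $2^{n_0}$ equal slices along the first axis. Let $\bar\rho$ be obtained from $\rho_0$ by averaging in $x_1$ over each slice. By \eqref{eq:bv}, $\|\bar\rho-\rho_0\|_{L^1}\le2^\Lambda h2^{-n_0}\le\delta$. Under $\bar\rho$, the law of $z_0$ is unchanged, and $r$ is uniform and independent of $z_0$. This proves the first claim for every $\xi$.

\emph{An ideal program.} We use two kinds of instructions. The instruction ``reset $j$'' sets $u_j=0$, and the shear $y_j\mathrel{+}=f(y_i)$ adds $f(y_i)$ to $y_j$. For a map $\varphi$ of the cell into itself, ``apply $\varphi$'' abbreviates
\[
\text{reset }2;\qquad y_2\mathrel{+}=\varphi(u_1);\qquad\text{reset }1;\qquad y_1\mathrel{+}=u_2 .
\]
This replaces both $u_1$ and $u_2$ by $\varphi(u_1)$ and leaves $k$ unchanged.

Enlarge the circuit so that it outputs the binary digits of the positive and negative parts of each coordinate of each $z_n-z_{n-1}$. Write it with two-input NOR gates, and number its wires $g=1,2,\dots$ in order of evaluation. The memory is
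\[
u_3=\sum_ga_g10^{-g}\in[0,2/9],\qquad a_g\in\{0,1,2\}.
\]
Once wire $g$ has been written, its value is $1$ exactly when $a_g=0$. The program has four stages.
\begin{enumerate}[(a)]
\item Reset $2$ and $3$. For each $j\ne3$, write the input wires encoding $k_j$ by one shear $y_3\mathrel{+}=f_j(k_j)$, where $f_j$ is the required sum of powers of $1/10$. For $j=3$, use $y_2\mathrel{+}=f_3(k_3)$ followed by $y_3\mathrel{+}=u_2$.

\item Let $\varphi_2(u)=2u-\frac12\operatorname{sign}u$, which shifts the binary digits of $u+\frac12$. Apply $\varphi_2$ a total of $n_0$ times. Then, for each wire $g$ belonging to $r$, execute $y_3\mathrel{+}=10^{-g}\mathbf 1_{u_1<0}$ and apply $\varphi_2$.

\item Let $\varphi_{10}(u)$ be $10u$ minus its nearest integer, and let $\chi=\mathbf 1_{(-1/20,1/20)}$. To \emph{load} wire $g$, reset $1$, execute $y_1\mathrel{+}=u_3$, and apply $\varphi_{10}$ a total of $g-1$ times. The value of the wire is then $\chi(u_1)$. For each gate $g$ in turn, load each of its two inputs, and after each load execute $y_3\mathrel{+}=10^{-g}\chi(u_1)$. Then $a_g=0$ exactly when both inputs are $0$.

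\item For $n=1,\dots,K$, perform \emph{move $n$} as follows. Load each output digit of $z_n-z_{n-1}$. If it has weight $\pm2^l$ in coordinate $j\ne1$, execute $y_j\mathrel{+}=\pm2^l\chi(u_1)$. If $j=1$, first apply the identity and use $\chi(u_2)$ instead.
\end{enumerate}
The displacements in (d) are integers, so they preserve the memory. During move $n$, the vector $k$ travels from $z_{n-1}$ to $z_n$ inside the box with these opposite corners. We allot $[0,1/K]$ to stages (a)--(c) and move $1$, and $[\frac{n-1}K,\frac nK]$ to each later move $n$.

\emph{Realization.} The number $P$ of instructions is polynomial in the stated parameters. Each shear function is bounded by $4/h$, has slopes at most $10$, and has its breakpoints in $\frac1{20}\Z$. Put $R=(P+1)(12/h+3)$, and set these functions to zero outside $(-R-1,R+1)$. Replace the instructions by the words of Lemmas \ref{lem:shear} and \ref{lem:reset}, with $B=50(R+1)$ and
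\[
\gamma=\frac1{100B^2(d+n_0+m+1)},\qquad\eta=11^{-P}\gamma .
\]
The resulting control has polynomial cost. Each word moves a particle by at most $12/h+3$, so every particle remains in $\{|y|_\infty\le R\}$.

Call $X_0$ \emph{good} if all initial $u_j$ are at distance at least $2\gamma$ from $\pm\frac12$, and the iterates $\varphi_2^l(u_1)$, $0\le l\le n_0+m$, are at distance at least $2\gamma$ from $\{0,\pm\frac12\}$. If $\xi$ is uniformly random, each of these quantities is uniform on the cell. We can therefore fix $\xi$ so that
\[
\Pr[X_0\text{ is not good}]\le8\gamma(d+n_0+m+1)\le(2R)^{-2}.
\]

In the ideal run of a good particle, each instruction reads a coordinate at distance at least $2\gamma$ from its breakpoints, where the breakpoints of a reset are $\Z+\frac12$. For the initial offsets and the iterates of $\varphi_2$, this is the definition of good. All other offsets that are read have decimal digits in $\{0,1,2\}$, and lie at distance at least $1/36$ from the relevant breakpoints.

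Let $e$ be the distance in the maximum norm between the real and ideal states before an instruction. If $e\le\gamma$, the two lemmas bound the distance after it by $11e+\eta$. By induction, $e\le\gamma$ throughout. Hence, on the $n$th time interval, a good particle stays within maximum distance $3$ of the box with corners $z_{n-1},z_n$. This gives $|y-z_{n-1}|\le|z_n-z_{n-1}|+3\sqrt d$. The other particles satisfy $|y-z_{n-1}|\le2R\sqrt d$, and contribute at most $\sqrt d$ to the $L^2$ norm. Since $|\xi|\le h\sqrt d$, we obtain \eqref{eq:follow}.

\emph{Quantified gates.} For ReLU, give each quantified gate $g$ its own auxiliary states. Load each of its inputs and copy $\chi(u_1)$ into an auxiliary state by a shear. For good particles the copy is exactly $0$ or $1$, by Lemma \ref{lem:shear}. Run the control of Lemma \ref{lem:qbf}, which does not move $y$, and call its output $o$. Then run
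\[
\dot y_3=10^{-g}\big((1-o)_+-(-o)_+\big)
\]
for unit time. This writes $a_g=1-o$ for good particles, and moves every particle by at most $1$. If these operations are counted among the $P$ instructions, the preceding estimates are unchanged.
\end{proof}

For the converse we must evaluate the flow. Its Lipschitz constant can be exponential in the cost, so we need exponential precision.

\begin{proposition}\label{prop:conv}
Let $\mathcal C$ satisfy Assumption \ref{as:init} and be efficiently trackable. Then it is space-samplable. If the activation is logistic, or if the controls are single-neuron, it is time-samplable.
\end{proposition}

\begin{proof}
Fix $t$ and a control of cost $N\ge2$ with tracking error $\epsilon$. Its field is $N^4$-Lipschitz, so its flow is $e^{N^4}$-Lipschitz. Sample $\mu_0$ with accuracy $\epsilon e^{-N^4}$, and project the result onto $[-\Lambda,\Lambda]^d$. This takes a circuit of polynomial size. It remains to evaluate the flow at this point within $\epsilon$, which gives a sampler of accuracy $3\epsilon$ for $\mu_t$.

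By Gr\"onwall's inequality, the trajectories and the amplification of errors are bounded by $2^{\poly(N,\Lambda)}$. Thus the weights and switching times can be rounded to polynomially many digits and built into the circuit. Euler's method, with an exponentially small step and polynomially many digits, runs in polynomial space. The first claim follows from (F1).

The flow of a single ReLU neuron $a(w\cdot x+\theta)_+$ over a time $s$ is
\[
x\mapsto x+c\,a(w\cdot x+\theta)_+,\qquad c=\int_0^se^{\tau\,w\cdot a}\,d\tau .
\]
A composition of at most $N$ such maps can be evaluated by a polynomial-size circuit.

The logistic function is holomorphic and bounded by $1$ on $|\operatorname{Im}s|\le1$. The field is therefore bounded by $N^2$ in the maximum norm on $|\operatorname{Im}x|_\infty\le N^{-2}$. For constant weights, a solution starting at a real point thus extends holomorphically to the disc $|\tau|<N^{-4}$, where it moves by at most $1$. By Cauchy's estimate, its Taylor polynomial of degree $n$ has error at most $2^{-n}$ over a step of length at most $N^{-4}/2$. We need $O(N^4)$ steps and a polynomial value of $n$.

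With $s=\Sigma(Wx+\theta)$, the Taylor coefficients are obtained recursively from
\[
\dot x=As,\qquad\dot s_i=s_i(1-s_i)(WAs)_i .
\]
This takes one evaluation of $\Sigma$ and $\poly(N,n)$ additions and multiplications of numbers bounded by $2^{\poly(N,n)}$. Polynomially many digits suffice, so the circuit has polynomial size.
\end{proof}

We now have everything needed for the characterization. The samplers at different times are unrelated, so they do not provide short paths for the particles. We let the particles make long jumps, a small fraction at a time.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity in all three parts is Proposition \ref{prop:conv}.

For sufficiency, let $R_0$ be the least power of two with $R_0\ge\Lambda/\epsilon$. Projection onto $[-R_0,R_0]^d$ is $1$-Lipschitz, fixes $\mu_0$, and moves each $\mu_t$ by at most $\sqrt\Lambda/R_0\le\epsilon$. We project and rescale by $R_0$. At the price of polynomial changes in the parameters, we may thus assume that all measures and all sampler outputs lie in $[-1,1]^d$.

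Choose powers of two $I\ge\Lambda^2/\epsilon^2$, $J\ge d/\epsilon^2$ and $1/h\ge2\sqrt d/\epsilon$, as small as possible. Put $\delta=\epsilon^2/d$ and $K=IJ$. For $1\le i\le I$, let $Y_i$ be the output of a sampler of accuracy $\epsilon$ for $\mu_{i/I}$, and let $Z_i$ be a lattice point nearest to $Y_i/h$. Put $Z_0=z_0$. From further random bits, draw $\iota$ uniformly in $\{1,\dots,J\}$. For $1\le j\le J$, set
\[
z_{(i-1)J+j}=\begin{cases}Z_{i-1}&j<\iota,\\Z_i&j\ge\iota.\end{cases}
\]
This defines a circuit of size $\poly(d,1/\epsilon)$, which is quantified if the samplers are. Apply Proposition \ref{prop:run} to it.

Let $t\in[\frac{n-1}K,\frac nK]\subset[\frac{i-1}I,\frac iI]$. Suppose first that $r$ is exactly uniform and independent of $z_0$. The laws of $hZ_{i-1}$ and $hZ_i$ are within $2\epsilon$ of $\mu_{(i-1)/I}$ and $\mu_{i/I}$, and hence within $3\epsilon$ of $\mu_t$. The law of $hz_{n-1}$ is a mixture of the two. By convexity of $W_2^2$, it is also within $3\epsilon$ of $\mu_t$. Moreover, $\Pr[z_n\ne z_{n-1}]\le1/J$.

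The true law of $(z_0,r)$ differs from this ideal one by at most $\delta$, and $h\mathcal Z$ has diameter $4\sqrt d$. The true law of $hz_{n-1}$ is therefore within $3\epsilon+4\sqrt{d\delta}=7\epsilon$ of $\mu_t$, and
\[
h\|z_n-z_{n-1}\|\le4\sqrt{d(1/J+\delta)}\le6\epsilon .
\]
By \eqref{eq:follow}, $W_2(\nu_t,\mu_t)\le18\epsilon$ for all $t$. Replacing $\epsilon$ by a constant multiple finishes the proof.
\end{proof}

We turn to geodesics. The positive part needs stability of optimal maps with explicit dependence on the dimension. There is an extensive theory of such estimates, see for instance \cite{dm}. Here an elementary bound is enough.

\begin{proof}[Proof of Theorem \ref{thm:geo}, part 1]
By Theorem \ref{thm:main}, it suffices to show that the geodesics are space-samplable. Let $G_0,G_1$ be samplers of accuracy $\eta<1$ for $\mu_0,\mu_1$, with values in $[-\Lambda,\Lambda]^d$. After adding unused inputs, both take $m=\poly(d,\log(1/\eta))$ bits, and the costs $|G_0(r)-G_1(r')|^2$, multiplied by a common power of two, are integers $c(r,r')\le2^m$.

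A perfect matching $\pi$ of least cost can be computed in polynomial space. Indeed, in a bipartite graph, every perfect matching contained in the union of the optimal ones is optimal \cite[Corollary 3.3]{fgt}. Apply (F2) to this union. For some weighting $w$ in the list, the weights $Mc+w$ have a unique lightest perfect matching, and it is optimal for $c$. Here $M=2^{O(m^2)}$ exceeds the total weight of each weighting. Run the determinant algorithm for every $w$. Among the outputs that are perfect matchings, select the first of least cost. The costs are recomputed whenever they are needed, so the space used is $\poly(d,\log(1/\eta))$.

By (F1), a quantified sampler of polynomial size outputs $(X',Y')=(G_0(r),G_1(\pi(r)))$. By Birkhoff's theorem, this pair is optimally coupled. Glue to it $X\sim\mu_0$ and $Y\sim\mu_1$ with $\|X-X'\|,\|Y-Y'\|\le\eta$. Then $\|X-Y\|\le W_2(\mu_0,\mu_1)+4\eta$.

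Choose the potential $\phi$ convex on $\R^d$, with gradient in $[-\Lambda,\Lambda]^d$. Put $g=\phi(X)+\phi^*(Y)-X\cdot Y\ge0$. Duality gives
\[
\E g=\tfrac12\big(\|X-Y\|^2-W_2(\mu_0,\mu_1)^2\big)\le16\Lambda\sqrt d\,\eta=:\eta' .
\]
For $s>0$, Young's inequality gives $\pm sY_i\le\phi(X\pm se_i)-\phi(X)+g$. By convexity, almost surely,
\[
|Y_i-\partial_i\phi(X)|\le\partial_i\phi(X+se_i)-\partial_i\phi(X-se_i)+g/s .
\]
By \eqref{eq:bv}, the right side has expectation at most $2s\Lambda2^\Lambda+\eta'/s$. The left side is at most $2\Lambda$. Taking $s=\sqrt{\eta'}$, we find
\[
\|Y-\nabla\phi(X)\|^2\le2\Lambda d\,(2\Lambda2^\Lambda+1)\sqrt{\eta'} .
\]
For a suitable $\eta$ with $\log(1/\eta)\le\poly(d,\log(1/\epsilon))$, a rounding of $(1-t)X'+tY'$ therefore samples $\mu_t$ with accuracy $\epsilon$.
\end{proof}

For the negative part we make the optimal matching accumulate an exponentially long sum in a small register, in the manner of \cite{cf}. The passage from a sampler to a collapse, through approximate counting and the permanent, follows the pattern of \cite{aa}.

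\begin{proof}[Proof of Theorem \ref{thm:geo}, part 2]
The family is indexed by integers $n\ge3$ and primes $p$ with $n+1<p\le n^2$.

\emph{A matching that computes the permanent.} For $M\in\mathbb F_p^{n\times n}$, Ryser's formula reads
\[
\per M=\sum_{j=0}^{2^n-1}a_j(M),\qquad a_j(M)=(-1)^{n-|S_j|}\prod_{i=1}^n\sum_{l\in S_j}M_{il},
\]
where $S_j\subset\{1,\dots,n\}$ is the set encoded by $j$. Put $a_j=0$ for $j\ge2^n$. On $V=\mathbb F_p^{n\times n}\times\{0,\dots,2^{n+1}-1\}\times\mathbb F_p$, define
\[
f_1(M,j,c)=\begin{cases}(M,j+1,c+a_j(M))&j<2^{n+1}-1,\\(M,0,0)&j=2^{n+1}-1.\end{cases}
\]
Let $f_0(v)=v$, except that $f_0(M,0,0)=f_1(M,0,0)$.

Exactly one permutation $\pi$ of $V$ satisfies $\pi(v)\in\{f_0(v),f_1(v)\}$ for all $v$. Indeed, a nontrivial cycle of such a permutation is a cycle of $f_1$. The cycles of $f_1$ are the orbits of the points $(M,0,0)$, and each of these points must move. So $\pi=f_1$ on these orbits, and $\pi$ is the identity elsewhere. Consequently,
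\begin{equation}\label{eq:per}
\text{for }v=(M,j,c)\text{ with }j\ge2^n:\qquad\pi(v)\ne v\iff c=\per M .
\end{equation}

\emph{The measures.} Encode $v\in V$ by a string $\bar v\in\{0,1\}^m$, with $n\le m\le\poly(n)$, and let $\hat v<2^m$ be the corresponding integer. Expand
\[
C(v,w):=\big(\hat w-\widehat{f_0(v)}\big)^2\big(\hat w-\widehat{f_1(v)}\big)^2=\sum_{i=0}^4\alpha_i(v)\hat w^i .
\]
This is a nonnegative integer, which vanishes exactly when $w\in\{f_0(v),f_1(v)\}$. With $s=2^{-4m-3}$ and $d=2m+5$, define points of $[-1,1]^d$ by
\[
P(v)=\big(\bar v,\,0,\,(-s\alpha_i(v))_{i=0}^4\big),\qquad Q(w)=\big(0,\,\bar w,\,(s\hat w^i)_{i=0}^4\big).
\]
Then $P(v)\cdot Q(w)=-s^2C(v,w)$. Let $\zeta$ be the largest power of two with $6d\zeta\le s^22^{-m-n}$. Let $\mu_0$ and $\mu_1$ be the laws of $P(v)+\zeta U$ and $Q(v)+\zeta U$, where $v$ and $U$ are independent and uniform on $V$ and $[-1,1]^d$. Their densities satisfy \eqref{eq:bv} with constant $\sqrt d/\zeta\le2^{\poly(d)}$. Since $P$ and $Q$ are computable in polynomial time, the family is admissible.

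Let $(X,Y)$ be optimally coupled, and let $v,w$ label the cubes containing $X$ and $Y$. We have $|X\cdot Y-P(v)\cdot Q(w)|\le3d\zeta$. The optimal coupling maximizes $\E\,X\cdot Y$, so comparison with a coupling along $\pi$ gives $s^2\,\E C(v,w)\le6d\zeta$. By Birkhoff's theorem, the law of $(v,w)$ is a mixture of permutation couplings. Every permutation other than $\pi$ has mean cost at least $1/|V|\ge2^{-m}$. Hence $\Pr[w\ne\pi(v)]\le2^{-n}$.

\emph{Decoding the midpoint.} Suppose the geodesics are efficiently trackable by one of the two stated classes of controls. By Proposition \ref{prop:conv}, the law $\mu_{1/2}$ of $(X+Y)/2$ has a sampler of accuracy $n^{-2}$ and size $\poly(n)$. Thresholding the first $2m$ coordinates at $1/4$ recovers $(v,w)$ from any point at distance less than $1/8$ from $(X+Y)/2$. By Markov's inequality, we obtain a circuit whose output is within total variation
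\[
\tau=64n^{-4}+2^{-n}
\]
of $(v,\pi(v))$ with $v$ uniform. Let it report $(M,c)$ if $v=(M,j,c)$, $j\ge2^n$ and $w\ne v$, and let it report failure otherwise.

Under the ideal law, \eqref{eq:per} shows that each pair $(M,\per M)$ is reported with probability $\omega=p^{-n^2}/(2p)$, and that no other pair is reported. The true probabilities differ from these by at most $2\tau$ in total. So, for all but a fraction $16p\tau=O(n^{-2})$ of the matrices $M$, the pair $(M,\per M)$ has probability at least $3\omega/4$, and every other pair $(M,c)$ has probability at most $\omega/4$. For such $M$, we find $\per M$ by estimating the $p$ probabilities with (F3) and selecting the largest.

We finish with Lipton's interpolation argument \cite{lipton}. For an arbitrary $M$ and a uniform $M'$, each of the matrices $M+tM'$, $t=1,\dots,n+1$, is uniform. With probability $1-O(1/n)$, we obtain all their permanents. Since $\per(M+tM')$ has degree at most $n$ in $t$, these determine $\per M$ in $\mathbb F_p$.

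For large $n$, the product of the primes in $(n+1,n^2]$ exceeds $n!$, by Chebyshev's estimates. The Chinese remainder theorem now gives polynomial-size randomized circuits with $\mathsf{NP}$ oracle gates for the permanent of $0$--$1$ matrices. By (F4), the hierarchy collapses.
\end{proof}

It remains to check that the curves in the corollary can be sampled.

\begin{proof}[Proof of Corollary \ref{cor}]
In both cases Assumption \ref{as:curve} holds after enlarging $\Lambda$, so we only need time-samplability. In the first case, run the two samplers independently and interpolate.

In the second case, use an Euler scheme with $I$ steps. Let $X_0'$ be a sampler output coupled to $X_0$, independently of $B$. Let $B'$ be the random walk obtained by rounding each Brownian increment to finitely many equally likely values. With circuits of size $\poly(d,I,1/\eta)$, we can arrange that $\|X_0'-X_0\|\le\eta$ and $\|B'_{i/I}-B_{i/I}\|\le\eta$ for all $i$. Define
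\[
X'_{i/I}=X_0'+B'_{i/I}+\int_0^{i/I}\beta_s\,ds,\qquad\hat X_t=X_0+B_t+\int_0^t\beta_s\,ds .
\]
Here $\beta$ equals, on $[\frac iI,\frac{i+1}I)$, the computed value of $b(i/I,X'_{i/I})$, projected onto $[-\Lambda,\Lambda]^d$. Then $X'_{i/I}$ is the output of a sampler of size $\poly(d,I,1/\eta)$, and $\|X'_{i/I}-\hat X_{i/I}\|\le2\eta$.

The event $|X'_{i/I}|_\infty>1/\eta$ has probability at most $\poly(d)\eta^2$. Together with the Lipschitz bound, this gives
\[
\E|\beta_t-b(t,\hat X_t)|^2\le\poly(d)\,(\eta^2+1/I).
\]
The process $\beta$ is bounded and adapted. By Girsanov's theorem and Pinsker's inequality, the total variation distance between the laws of $\hat X_t$ and $X_t$ is at most the square root of this bound. Both laws have fourth moments at most $\poly(d)$. Hence their $W_2$ distance is at most $\poly(d)(\eta^2+1/I)^{1/8}$. Polynomial choices of $I$ and $1/\eta$ give accuracy $\epsilon$ at the grid times, and Assumption \ref{as:curve} covers the remaining times.
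\end{proof}

\section{Conclusion}

Under Assumptions \ref{as:init} and \ref{as:curve}, whether a neural ODE can follow a curve of measures at polynomial cost is decided by the complexity of sampling those measures. One neuron already matches every polynomial-size sampler. Logistic networks can do no more, while ReLU networks with auxiliary states reach polynomial space, and with it the geodesics between admissible densities.

Three questions remain open. ReLU controls with $d$ neurons and no auxiliary states lie between the two classes, and we have not determined their exact power. The hard geodesics start from densities with exponentially fine structure, and we do not know whether hardness persists for a uniform or Gaussian source. Finally, our constructions use exponentially small scales, so a different class may appear when tracking is required to survive noise.

\section*{Appendix}

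\begin{lemmaA}\label{lem:app}
Let $B\ge1$, $0<\gamma<1$ and $0<\eta<\gamma/2$. For either activation, there are sums $H,G$ of neurons $a\sigma(ws+\theta)$, whose number and weights are at most $\poly(B,1/\gamma,\log(1/\eta))$, with the following properties on $[-2B,2B]$. We have $0\le H\le1$ and $|G(s)-s_+|\le\gamma$. For $|s|\ge\gamma$, both $|H(s)-\mathbf 1_{s>0}|$ and $|G(s)-s_+|$ are at most $\eta$, and they vanish for ReLU.
\end{lemmaA}

\begin{proof}
For ReLU, take $G(s)=s_+$ and $H(s)=(s_+-(s-\gamma)_+)/\gamma$.

For the logistic function, let $p\ge2$ and $\lambda=p/\gamma$. Take $H(s)=\sigma(\lambda s)$, whose error is at most $e^{-p}$ for $|s|\ge\gamma$. Put
\[
g(z)=\frac1p\sum_{n\ge0}\sigma\Big(z-\frac{n+1/2}p\Big).
\]
Since $\sigma(z)\le e^z$, we have $0\le g(z)\le e^z$. The function $\sigma'$ is even and has Fourier transform $\pi\omega/\sinh(\pi\omega)$. Poisson summation therefore gives
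\[
g'(z)+g'(-z)=\frac1p\sum_{n\in\Z}\sigma'\Big(z-\frac{n+1/2}p\Big)=1+O(e^{-p}),
\]
uniformly in $z$. Integrating, we get $g(z)-g(-z)=z+O(|z|e^{-p})$, and hence $|g(z)-z_+|\le e^{-|z|}+O(|z|e^{-p})$.

Discard the terms with $n/p>2B\lambda+p$. This changes $g$ by $O(e^{-p})$ on $|z|\le2B\lambda$. Call the truncated sum $\tilde g$, and let $G(s)=\tilde g(\lambda s)/\lambda$. Then
\[
|G(s)-s_+|\le\frac\gamma p\,e^{-p|s|/\gamma}+O(Be^{-p})\qquad\text{for }|s|\le2B .
\]
It suffices to take $p=\log(B/\eta)+C$ with a large absolute constant $C$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aa} S. Aaronson and A. Arkhipov. The computational complexity of linear optics. \emph{Theory of Computing}, 9:143--252, 2013.
\bibitem{agr} A. \'Alvarez-L\'opez, B. Geshkovski, and D. Ruiz-Balet. Constructive approximate transport maps with normalizing flows. arXiv:2412.19366.
\bibitem{ahz} A. \'Alvarez-L\'opez, A. Hadj Slimane, and E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. \emph{Neural Networks}, 180:106640, 2024.
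\bibitem{ab} S. Arora and B. Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{bt} B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. In \emph{NeurIPS}, 2018.
\bibitem{bcw} O. Bournez, J. Cohen, and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.
\bibitem{bgp} O. Bournez, D. Gra\c{c}a, and A. Pouly. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. \emph{J. ACM}, 64(6), 2017.
\bibitem{cf} J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. \emph{Int. J. Found. Comput. Sci.}, 2:67--76, 1991.
\bibitem{chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.
\bibitem{dm} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172, 2023.
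\bibitem{divol} V. Divol, J. Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722.
\bibitem{db} E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875.
\bibitem{elam} K. Elamvazhuthi. Quantitative flow approximation properties of narrow neural ODEs. arXiv:2503.04068.
\bibitem{egbo} K. Elamvazhuthi, B. Gharesifard, A. L. Bertozzi, and S. Osher. Neural ODE control for trajectory approximation of continuity equation. \emph{IEEE Control Systems Letters}, 6:3152--3157, 2022.
\bibitem{fgt} S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In \emph{STOC}, 2016. Numbering as in arXiv:1601.06319.
\bibitem{finlay} C. Finlay, J.-H. Jacobsen, L. Nurbekyan, and A. Oberman. How to train your neural ODE: the world of Jacobian and kinetic regularization. In \emph{ICML}, 2020.
\bibitem{gr} B. Geshkovski and D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606.
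\bibitem{kawamura} A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. \emph{Computational Complexity}, 19:305--332, 2010.
\bibitem{kratsios} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: Complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.
\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.
\bibitem{lipton} R. J. Lipton. New directions in testing. In \emph{Distributed Computing and Cryptography}, DIMACS Series 2, 1991.
\bibitem{moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64:2354--2357, 1990.
\bibitem{mvv} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.
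\bibitem{ruiz} D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review}, 65:735--773, 2023.
\bibitem{ss} H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. \emph{Theoret. Comput. Sci.}, 131:331--360, 1994.
\bibitem{stock} L. Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.
\bibitem{sm} L. Stockmeyer and A. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.
\bibitem{tabuada} P. Tabuada and B. Gharesifard. Universal approximation power of deep residual neural networks through the lens of control. \emph{IEEE Trans. Automat. Control}, 68:2715--2728, 2023.
\bibitem{taskesen} B. Ta\c{s}kesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is \#P-hard. arXiv:2203.01161.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
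\end{thebibliography}

\end{document}
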